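# What option-implied volatility does the GARCH-Itô model imply?

Claude

*Autonomous unpublished manuscript*

**Abstract.** GARCH-Itô models with option data treat the squared VIX as an affine function of the conditional variance, a relationship borrowed from discrete-time GARCH. In this paper, we compute the option-implied volatility that the continuous-time model itself generates. We find that the model has no risk-neutral measure on any horizon: one dollar due at time $T$ can be replicated for $U(T)<1$ in discounted terms. Even at the lowest hedging prices, the VIX is infinite at every maturity. Using log-strikes in $[-L,L]$, its square is asymptotic to $4|U'(T)|(\beta T)^{-1}\log L$. We then measure the arbitrage as the variance intercept $\omega$ tends to zero. At a fixed maturity it is smaller than any power of $\omega$, and the affine relationship is recovered on any fixed strike range. At long maturities it earns a yield asymptotic to $c_*\omega^\kappa$, where $\kappa$ is the tail index of the stationary variance.

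## 1. Introduction

Option prices are a standard input to volatility forecasts. A model that uses them together with historical prices must say how the two are related. When the model describes the price in continuous time and is driven by one Brownian motion, this relationship is not a free choice, because every option can be replicated by trading the security.

Two lines of work meet here. On the one hand, Kim and Wang (2016) embedded GARCH(1,1) in an Itô process, which gives the GARCH-Itô model. On the other hand, Carr and Wu (2006) related the squared VIX to the risk-neutral expected variance, and Hao and Zhang (2013) showed that this expectation is affine in the conditional variance under the GARCH pricing measure of Duan (1995). Yuan, Zhou, Zhang and Cui (2019) joined the two lines. Their GARCH-Itô-OI model lets implied variance drive volatility. Their GARCH-Itô-IV model regards options as redundant and adopts the affine relationship, on the ground that the GARCH structure survives the change to a risk-neutral measure.

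In this paper, we ask what the implied volatility is if the options really are redundant. The risk-neutral measure turns out not to exist, but replication prices do, and we determine their behavior in three regimes: extreme strikes, fixed maturities and long maturities. The first regime shows that the model's VIX is infinite. The second explains why the affine relationship is nevertheless a good approximation. The third connects the size of the arbitrage with the tail of the volatility, which is a property of the physical measure alone.

Section 2 sets out the model and the prices, and Section 3 compares them with related models. Section 4 states the results and Section 5 concludes. The Appendix contains the proofs.

## 2. The GARCH-Itô model and its option-implied volatility

### 2.1 GARCH-Itô-OI and GARCH-Itô-IV price dynamics

Let $B$ be a Brownian motion in a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial. The log price satisfies

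$$
dX_t=\mu\,dt+\sigma_t\,dB_t,\qquad
\sigma_t^2=\sigma_{[t]}^2+(t-[t])\{\omega+(\gamma-1)\sigma^2_{[t]}+\alpha O_{[t]}\}+\beta\Big(\int_{[t]}^t\sigma_s\,dB_s\Big)^2,
$$

where $[t]$ is the integer part of $t$ and $O_n$ is $\mathcal F_n$-measurable. This is the GARCH-Itô-OI model. The case $\alpha=0$ is the price equation of the GARCH-Itô and GARCH-Itô-IV models.

We write $V_n=\sigma_n^2$, $M_t=\int_0^t\sigma_s\,dB_s$ and $\nu=\mu-r$, where $r$ is a constant interest rate. All prices are discounted, and the security is normalized to $S_t=\exp(\nu t+M_t)$.

### 2.2 Replication prices and the VIX

Define

$$
\xi_t=\exp\Big\{-\int_0^t\Big(\frac{\nu}{\sigma_s}+\frac{\sigma_s}2\Big)dB_s-\frac12\int_0^t\Big(\frac{\nu}{\sigma_s}+\frac{\sigma_s}2\Big)^2ds\Big\}.
$$

A nonnegative self-financing wealth process, multiplied by $\xi$, is a supermartingale. Hence a claim $H\ge0$ due at $T$ cannot be hedged with nonnegative wealth for less than $\Pi(H)=E[\xi_TH]$. If the filtration is generated by $B$, this amount suffices for exact replication (Fernholz and Karatzas, 2010; Ruf, 2013).

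**Definition 1.** The *replication cost of a dollar* is $U(T)=E\xi_T$, and the *arbitrage yield* is $\Lambda(T)=-T^{-1}\log U(T)$. With $\mathrm{Put}(K)=\Pi((K-S_T)^+)$ and $\mathrm{Call}(K)=\Pi((S_T-K)^+)$, the *VIX-type implied variance* on the log-strike range $[-L,L]$ is

$$
IV_L^2(T)=\frac2T\left\{\int_{e^{-L}}^1\frac{\mathrm{Put}(K)}{K^2}\,dK+\int_1^{e^L}\frac{\mathrm{Call}(K)}{K^2}\,dK\right\}.
$$

The theoretical squared VIX is the limit as $L\to\infty$. Any option quotes at which the seller can hedge give an index at least this large.

## 3. Comparison with other models

The first class of related models avoids our difficulty by construction. Duan (1995) works in discrete time, and Kallsen and Taqqu (1998) hold volatility constant within each day. Hobson and Rogers (1998) consider a variance quadratic in past returns, but cap it. The realized GARCH-Itô model of Song et al. (2021) has no squared intraday return in its variance, and our results do not concern it.

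The second class consists of models in which a change of measure causes an explosion (Delbaen and Schachermayer, 1995; Sin, 1998; Mijatović and Urusov, 2012). The closest recent work is Guyon, Jeannin and Jourdain (2026), who prove strict local martingality for quadratic Volterra and polynomial path-dependent volatility models. Pirjol and Zhu (2025) obtain infinite VIX derivative prices from an explosion in the SABR model. Both start from a given pricing measure. Raval and Jacquier (2021) relate the left wing of the smile to the moments of the log price. Kardaras and Robertson (2012) relate long-run arbitrage in time-homogeneous diffusions to a principal eigenvalue.

Theorem 1 below uses the established explosion method. The main contributions are the exact asymptotics in Theorems 2–4, which to our knowledge have no counterpart in these works. The index $\kappa$ and the renewal argument behind it come from Kesten (1973) and Goldie (1991).

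## 4. Asymptotic theory of option-implied volatility

We begin with notation. Let $C$ and $c$ be positive constants that may change from line to line, and let $x\sim y$ mean $x/y\to1$. Put

$$
\beta^g=\beta^{-1}(\gamma-1)(e^\beta-1-\beta)+e^\beta-1 .
$$

Let $A$ be the value of $V_1$ when $\omega=\alpha=0$ and $V_0=1$. Solving the linear equation for $EM_t^2$ gives $EA=\gamma+\beta^g$.

**Assumption 1.**

(a) $\omega,\beta,\gamma,V_0>0$ and $\alpha\ge0$.

(b) The variables $O_n$ are nonnegative and uniformly bounded.

(c) $\alpha=0$, $\mu=r$, $\gamma<1$, and $V_0=x_0\omega$ for a fixed $x_0\ge1/(1-\gamma)$.

(d) $\gamma+\beta^g<1$.

Conditions (a), (b) and (d) are of the kind imposed by Yuan et al. (2019). Condition (c) selects the model with redundant options and starts it in the range of its stationary variance. The variable $A$ has a density, is unbounded and has all moments (see Appendix A.3). Under (d), there is therefore a unique $\kappa>1$ with $EA^\kappa=1$.

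### 4.1 The risk-neutral measure and the VIX

**Theorem 1.** *Suppose Assumption 1(a)–(b) holds, and let $T>0$.*

*(a) No measure equivalent to $P$ on $\mathcal F_T$ makes $S$ a local martingale. Moreover, $U(T)<1$, and $U(T)\le Ce^{-cT}$ with constants free of $T$.*

*(b) Replace the drift $\mu$ by $\mu+\lambda\sigma_t^2$. An equivalent local martingale measure can exist only if $\lambda=-1/2$. For no $\lambda$ is there an equivalent measure making $S$ a true martingale.*

**Theorem 2.** *Suppose Assumption 1(a)–(b) holds. For every $T>0$, the left derivative $f(T)=-U'(T-)$ exists and lies in $(0,\infty)$, and*

$$
\mathrm{Put}(K)\sim\frac{2f(T)}{\beta}\,\frac{K}{\log(1/K)}\quad(K\to0),\qquad
IV_L^2(T)\sim\frac{4f(T)}{\beta T}\log L\quad(L\to\infty).
$$

*In particular, the VIX is infinite. Also $\Pi\big(\int_0^T\sigma_t^2dt\big)=\infty$.*

Thus the expected variance on which the affine relationship rests is infinite under replication pricing, however small $\beta>0$ is. The rate of divergence is fixed by the term structure of the arbitrage. Theorem 1(b) shows that the usual drift correction $-\sigma_t^2/2$ does not restore a true martingale measure.

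### 4.2 The size of the arbitrage

Daily variances are small, so we let $\omega\to0$ with $\beta,\gamma,x_0$ fixed.

**Theorem 3.** *Suppose Assumption 1(a) and (c) holds, and fix $T,L>0$. As $\omega\to0$,*

$$
\text{(a)}\quad\log\{1-U(T)\}\sim-\frac{(\log\omega)^2}{8\beta T},
\qquad\qquad
\text{(b)}\quad IV_L^2(T)\sim\frac1T\,E\int_0^T\sigma_t^2\,dt .
$$

The right side of (b) is affine in $V_0$, and hence in the one-day conditional variance. So the relationship used in the GARCH-Itô-IV model is correct to first order on a fixed strike range. By Theorem 2, the limits in $\omega$ and $L$ cannot be exchanged.

For the last result, let $1-\psi(v)=\lim_{T\to\infty}U(T)$ in the model with $\omega=\alpha=\nu=0$ and $V_0=v$.

**Theorem 4.** *Suppose Assumption 1(a), (c) and (d) holds.*

*(a) There is $c_*\in(0,\infty)$, depending only on $\beta$ and $\gamma$, such that for every $\eta>0$,*

$$
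\lim_{\omega\to0}\ \sup_{T\ge\omega^{-\eta}}\left|\frac{\Lambda(T)}{\omega^\kappa}-c_*\right|=0 .
$$

*(b) Let $V_\infty$ have the limiting law of $V_n$ under $P$. Then $c_*\omega^\kappa\sim P(V_\infty>v_*)$ as $\omega\to0$, where $v_*\in(0,\infty)$ is given by*

$$
v_*^{-\kappa}=\kappa\int_0^\infty\{\psi(v)-E\psi(vA)\}\,v^{-\kappa-1}\,dv .
$$

Theorem 4 identifies a riskless yield with a tail probability. To first order, the long-run arbitrage yield per day is the fraction of days on which the variance exceeds the fixed level $v_*$. In particular, $U(t\omega^{-\kappa})\to e^{-c_*t}$. The arbitrage is thus polynomially small at long maturities, although it is smaller than every power of $\omega$ at fixed ones.

## 5. Conclusion

The GARCH-Itô model admits arbitrage and implies an infinite VIX. The affine link between implied and conditional variance is valid as a small-variance approximation on a bounded strike range. These findings do not affect the estimation theory of Yuan et al. (2019), in which that link is a statistical assumption.

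Two extensions remain open. First, Theorems 3 and 4 are proved only for $\alpha=0$ and $\mu=r$. Second, our prices assume continuous frictionless trading with nonnegative wealth, and we do not know how much of the arbitrage survives discrete rebalancing.

## Appendix. Proofs

### A.1 One trading day

On the day $[n,n+1]$, put $Y_s=M_{n+s}-M_n$. The variance is $\sigma^2=a(s)+\beta Y_s^2$, where

$$
a(s)=(1-s)V_n+s(\omega+\gamma V_n+\alpha O_n).
$$

Since $V_n\ge\min(\omega,V_0)$, there is a single $C_0$ such that, on every day,

$$
C_0^{-1}\le a(1)/a(0)\le C_0,\qquad \nu^2\le C_0\,a(0).
$$

Constants in this subsection are uniform over positive affine functions $a$ with these properties. Under Assumption 1(c), we can take $C_0=1/\gamma$ for all $\omega$.

On an auxiliary space with probability $\mathbb Q$, expectation $\mathbb E$ and Brownian motion $W$, solve

$$
dY=-(\nu+\sigma^2/2)\,ds-\sigma\,dW,\qquad \sigma^2=a(s)+\beta Y^2,\qquad Y_0=0, \tag{1}
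$$

up to its explosion time $\tau$. Apply Girsanov's theorem up to the exit time from $[-j,j]$ and let $j\to\infty$. For nonnegative functionals $H$ of the path on $[0,s]$, this gives

$$
E[(\xi_{n+s}/\xi_n)H\mid\mathcal F_n]=\mathbb E[H;\tau>s]. \tag{2}
$$

Define $\chi$ by $Y=-\sqrt{a/\beta}\,\sinh\chi$, so that $\sigma=\sqrt a\cosh\chi$. By Itô's formula,

$$
d\chi=\sqrt\beta\,dW+\Big(\frac{\sqrt{\beta a}}2\cosh\chi+q\Big)ds,\qquad
q=-\frac12\Big(\beta+\frac{a'}a\Big)\tanh\chi+\frac{\nu\sqrt{\beta/a}}{\cosh\chi}. \tag{3}
$$

Both $q$ and $\partial_\chi q$ are bounded. The drift is bounded below, so $\chi$ can explode only to $+\infty$.

**Lemma 1.** *For $0<s\le1$, the event $\{\tau\ge s\}$ implies*

$$
\sqrt{a(0)}\int_0^se^{\sqrt\beta W_u}\,du\le C. \tag{4}
$$

*For fixed $s_0>0$ and all $s\in[s_0,1]$, the following also hold.*

*(i) $\mathbb Q(\tau>s)\le C/a(0)$.*

*(ii) $\mathbb Q(\tau>s)$ has a continuous derivative $-f_a(s)$, with $0<f_a(s)\le C$.*

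*(iii) For $y>0$, the quantity $y\,\mathbb Q(\tau>s,\,Y_s<-y)$ is at most $C$. It tends to $2f_a(s)/\beta$ as $y\to\infty$.*

*Proof.* Write $W_s=b_s+sG$, where $G=W_1$ is independent of the Brownian bridge $b$. Put

$$
\Gamma=e^{\sqrt\beta b},\qquad \varrho=\tfrac14\sqrt{\beta a}\,\Gamma,\qquad z=\Gamma e^{-\chi}.
$$

Equation (3) becomes the ordinary differential equation

$$
z'=F(s,z,G):=-\varrho\,(1+z^2/\Gamma^2)-z(\sqrt\beta G+q),\qquad z_0=1. \tag{5}
$$

Here $\tanh\chi=(\Gamma^2-z^2)/(\Gamma^2+z^2)$ and $1/\cosh\chi=2\Gamma z/(\Gamma^2+z^2)$. Hence $F$ extends smoothly across $z=0$. The time $\tau$ is the first zero of $z$, and $z'=-\varrho<0$ there.

Multiplying (5) by $\exp\int(\sqrt\beta G+q)$ and integrating proves (4). Set $N=\exp(1+|G|+\|b\|_\infty)$, which has all moments. If $\tau\ge s\ge s_0$, then (4) gives $\max a\le N^C$. Markov's inequality now proves (i).

We next bound the sensitivity of $z_s$ to $G$ on $\{\tau\ge s\}$. Let $I_t=\int_0^t\varrho z/\Gamma^2$. By (5), $z_te^{I_t}\le N^C$. Thus $(e^{I})'\le N^C$ and $e^{I_s}\le N^C$. Also $\partial_zF\ge-2I'-C\log N$. Finally, $|F|\le N^C$ for $0\le z\le1$, so $z\ge1/2$ on an initial interval of length $N^{-C}$. The variational equation gives

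$$
J_s:=-\partial_Gz_s=\sqrt\beta\int_0^sz_u\exp\Big(\int_u^s\partial_zF\Big)du\ge N^{-C}.
$$

With $\Phi$ the standard normal distribution function, it follows that

$$
\Phi'(G)\,\varrho_s/J_s\le Ce^{C\|b\|_\infty}\quad\text{on }\{\tau\ge s\}. \tag{6}
$$

The right side is integrable.

Fix $b$. Before $\tau$, the solution $z$ decreases in $G$. For very negative $G$ we have $F(\cdot,1,G)>0$, so $z\ge1$ throughout. For large $G$, the inequality $z'\le-\min\varrho-(\sqrt\beta G-C)z$ forces $\tau<s$. Since zeros of $z$ are transversal, $\{G:\tau>s\}$ is a half-line $(-\infty,G_s)$, and $\tau=s$ at $G=G_s$.

By the implicit function theorem, $dG_s/ds=-\varrho_s/J_s$. Differentiating $\mathbb Q(\tau>s)=\mathbb E\Phi(G_s)$, as (6) permits, proves (ii) with

$$
f_a(s)=\mathbb E\big[\Phi'(G_s)\,\varrho_s/J_s(G_s)\big].
$$

For $G<G_s$,

$$
-Y_s=\frac{2\varrho_s}{\beta z_s}\Big(1-\frac{z_s^2}{\Gamma_s^2}\Big).
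$$

This increases in $G$, and $z_s\sim J_s(G_s)(G_s-G)$ as $G\uparrow G_s$. So the event in (iii) is an interval of values of $G$ that ends at $G_s$ and has length asymptotic to $2\varrho_s/(\beta J_s(G_s)y)$.

The event also implies $z_s<2\varrho_s/(\beta y)$. Changing variables from $G$ to $z_s$ and using (6), its conditional probability given $b$ is at most $Ce^{C\|b\|_\infty}/y$. Dominated convergence proves (iii). ∎

### A.2 Proofs of Theorems 1–3

*Proof of Theorem 1.* By (2) and Lemma 1(ii), $U(T)<1$ for $T\le1$. The function $U$ is nonincreasing, so this holds for all $T$. By (4), the explosion probability on each day is bounded below by a positive constant. Iterating (2) gives the exponential bound.

For the remaining claims we may take $T\le1$. Under an equivalent local martingale measure, Lévy's characterization gives

$$
dY=-(\nu+k\sigma^2)\,ds-\sigma\,dW,\qquad k=\lambda+\tfrac12,
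$$

and $Y$ does not explode on $[0,T]$. If $k\ne0$, then $2kY$ solves (1) with $(a,\nu)$ replaced by $(4k^2a,2k\nu)$, up to the sign of $W$. By Lemma 1(ii) and uniqueness, it explodes by time $T$ with positive probability. This is a contradiction, and it includes the case $\lambda=0$.

If $k=0$ and $S$ is a true martingale, a further change of measure with density $S_T$ gives the same equation with $k=-1$. This is again impossible. ∎

*Proof of Theorem 2.* Write $T=n+s$ with $0<s\le1$. By (2) and Lemma 1(ii), $f(T)=E[\xi_nf_a(s)]\in(0,\infty)$.

We have $\log S_T=Z+Y_s$, where $Z=\nu T+M_n$. For $k\le n$, the supermartingale property and Lemma 1(i) give

$$
E[\xi_TV_k]\le E[\xi_{k+s}V_k]\le C.
$$

Since $\beta(M_k-M_{k-1})^2\le V_k$, it follows that $E[\xi_TZ^2]<\infty$.

Let $\Theta(y)=E[\xi_T;\log S_T<-y]$. The event $\{|Z|>y/2\}$ contributes $O(y^{-2})$ to $\Theta(y)$. On its complement, condition on $\mathcal F_n$ and apply Lemma 1(iii) with dominated convergence. This gives $y\Theta(y)\to2f(T)/\beta$. Therefore

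$$
e^y\,\mathrm{Put}(e^{-y})=\int_0^\infty e^{-x}\Theta(y+x)\,dx\sim\frac{2f(T)}{\beta y}.
$$

The put integral in Definition 1 equals $\int_0^Le^y\,\mathrm{Put}(e^{-y})\,dy$. The call integral is at most $1$, since $\mathrm{Call}(K)\le1$. Both asymptotic formulas follow.

Finally, on $\{\tau>s,\ Y_s<-y,\ \langle Y\rangle_s\le y\}$, equation (1) gives $\int_0^s\sigma\,dW\ge y/2-|\nu|$. By the exponential martingale inequality, this event has probability at most $e^{-cy}$ for large $y$. Lemma 1(iii) then shows that $\mathbb Q(\tau>s,\langle Y\rangle_s>y)\ge f_a(s)/(\beta y)$ for large $y$. Hence $\mathbb E[\langle Y\rangle_s;\tau>s]=\infty$, and (2) completes the proof. ∎

From now on Assumption 1(c) holds. Then $V_n\ge\omega/(1-\gamma)$, and $a(1)/a(0)\in[\gamma,1]$ on every day. Concatenating days in (1) defines a process under $\mathbb Q$ with $U(T)=\mathbb Q(\tau>T)$.

*Proof of Theorem 3.* (a) Let $\tau_1\le\tau$ be the first time $\sigma$ reaches $1$. Before $\tau_1$ the drift in (3) is bounded, and $\sigma\le\sqrt{V_k}\,e^{|\chi|}$ on the day starting at $k$. Thus $\tau_1\le T$ implies $\sqrt\beta R\ge\frac12|\log\omega|-C$, where

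$$
R=\sum_{0\le k<T}\ \sup_{k\le t\le\min(k+1,T)}|W_t-W_k|.
$$

The reflection principle gives $\mathbb Ee^{xR}\le Ce^{x^2T/2}$ for $x>0$. Hence

$$
1-U(T)\le\mathbb Q(\tau_1\le T)\le\exp\Big\{-(1+o(1))\frac{(\log\omega)^2}{8\beta T}\Big\}. \tag{7}
$$

Conversely, write $T=n+s$ as before. The drift in (3) is bounded below, so $\tau>T$ implies $\sqrt{V_n}\ge c\sqrt\omega\,e^{\sqrt\beta W_n}$. Combining this with (4) gives $\sqrt\omega\int_n^Te^{\sqrt\beta W_t}dt\le C$.

For $0<\delta<s$, let $\bar W$ be the average of $W$ over $[T-\delta,T]$. By Jensen's inequality, $\tau>T$ implies $\sqrt\beta\,\bar W\le\frac12|\log\omega|+C_\delta$. The variable $\bar W$ is centered Gaussian with variance at least $T-\delta$. Its tail gives the matching lower bound on $1-U(T)$ after letting $\delta\downarrow0$.

(b) We have $T\cdot IV_L^2(T)=E[\xi_T\Psi(M_T)]$, where $\Psi(x)=2(e^x-1-x)$ for $|x|\le L$, and

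$$
0\le\Psi(x)\le\min\{2(e^x-1-x),\ 2L+2e^x\}.
$$

Under $P$, the processes $M/\sqrt\omega$ and $\sigma/\sqrt\omega$ do not depend on $\omega$. Also $\xi_T=\exp(-M_T/2-\langle M\rangle_T/8)$. On $\{\tau_1>T\}$, both $|M_T|$ and $\xi_T$ are bounded. By dominated convergence, this event contributes $(1+o(1))EM_T^2$.

The symmetry $B\mapsto-B$ exchanges $\xi_T$ and $\xi_TS_T$. So the complementary event contributes at most $C\,\mathbb Q(\tau_1\le T)$, which is $o(\omega)$ by (7). Since $EM_T^2=E\int_0^T\sigma_t^2dt$, the result follows. ∎

### A.3 One-day transition laws

Let $v>0$, $0\le\omega\le(1-\gamma)v$ and $w=\omega+\gamma v$. Denote by $P_\omega(v,\cdot)$ and $Q_\omega(v,\cdot)$ the laws of $V_1$ given $V_0=v$ under $P$ and $\mathbb Q$. Under $\mathbb Q$, we set $V_1=\infty$ after explosion and make $\infty$ absorbing. Put $\ell(u)=\min(u,1)$. Constants below do not depend on $v$ or $\omega$.

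Under $P$, we have $V_1=w\cosh^2\chi_1$ and $d\chi=-\sqrt\beta\,dB+q\,ds$. The drift is bounded, so $V_1/v$ has all moments. The density of $\chi_1$ lies between two Gaussian functions whose constants depend only on $\beta$ and the drift bound (Aronson, 1968).

Call two pairs $(v,w)$ and $(v',w')$ *$\Delta$-close* if $|\log(v/v')|+|\log(w/w')|\le\Delta\le C$. If they are driven by the same $B$, Gronwall's inequality gives

$$
\sup_s|\chi_s-\chi'_s|+\sup_s|\log(\sigma_s/\sigma_s')|\le C\Delta. \tag{8}
$$

Comparing $w$ with $\gamma v$ gives, in particular,

$$
|\log(V_1/(vA))|\le C\omega/v. \tag{9}
$$

**Lemma 2.**

*(i) For $v\le1$ and $p>0$, we have $Q_\omega\ell^p(v)\le Cv^p$ and $\|Q_\omega(v,\cdot)-P_\omega(v,\cdot)\|_{TV}\le C\sqrt v$. If $|\phi|\le\ell^p$, then $|(Q_\omega-P_\omega)\phi(v)|\le Cv^{p+1/4}$.*

*(ii) The law $Q_0(v,\cdot)$ is stochastically increasing in $v$ and dominates the law of $vA$.*

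*(iii) $Q_\omega(v,\{\infty\})\ge1-Ce^{-cv}$. For each $v_1>0$, this probability is bounded away from zero on $v\ge v_1$.*

*(iv) If $g$ is nonincreasing and $0\le g(u)\le Ce^{-cu}$, then the values of $\mathbb Eg(V_1)$ for two $\Delta$-close pairs differ by at most $C\Delta^{1/4}$.*

*Proof.* (i) Stopping when $\sigma$ reaches $1$ gives $\ell(V_1)\le Cv\exp(2\sqrt\beta\sup_{s\le1}|W_s|)$, which proves the moment bound. By (2), the total variation distance is at most

$$
E(1-\xi_1)^+\le\tfrac12E|Y_1|+\tfrac18E\langle Y\rangle_1\le C\sqrt v.
$$

The last claim follows from the Cauchy–Schwarz inequality and the moment bounds of order $2p$.

(ii) We use the symmetrization familiar from Rogers and Pitman (1981). For functionals of $|Y|$, the symmetry of $P$ allows us to replace $\xi_s$ by $\cosh(Y_s/2)e^{-\langle Y\rangle_s/8}$. Under this weight, the drift of $\chi$ is

$$
q+\frac{\sqrt{\beta a}}2\cosh\chi\,\tanh\Big(\frac12\sqrt{a/\beta}\,\sinh\chi\Big).
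$$

Both terms are smooth and odd in $\chi$. When $\omega=0$, the term $q$ does not depend on $v$. For $\chi>0$, the second term is positive and increasing in $v$, and deleting it gives the dynamics under $P$.

Therefore $\chi^2$ solves a scalar equation with diffusion coefficient $2\sqrt{\beta\chi^2}$ and ordered, locally Lipschitz drifts. The comparison theorem (Ikeda and Watanabe, 1989, Theorem VI.1.1) orders the solutions up to explosion. Since $V_1=\gamma v\cosh^2\chi_1$, both claims follow.

(iii) In the time scale $u=\langle Y\rangle$, we have $-Y=u/2+Z_u$ for a Brownian motion $Z$. Survival of the day requires

$$
\int_0^\infty\frac{du}{\gamma v+\beta(u/2+Z_u)^2}\ge1.
$$

For large $v$, this fails whenever $Z_u\ge-u/4$ for all $u\ge\gamma v/2$. That event has probability at least $1-e^{-\gamma v/64}$. The second claim follows from (4).

(iv) By (2), $\mathbb Eg(V_1)=E[e^{-\langle Y\rangle_1/8}\,e^{-Y_1/2}\,g(V_1)]$. Use the coupling (8), and put $V=\min(V_1,V_1')$. We compare the three factors.

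- The first is at most $1$ and changes by at most $C\Delta$.
- The second is at most $e^{C\sqrt V}$ and changes by at most $C\Delta e^{C\sqrt V}$.
- The third is at most $Ce^{-cV}$ and changes by at most $Ce^{-cV/2}|g(V_1)-g(V_1')|^{1/2}$.

Hence the product changes by at most $C\Delta+C|g(V_1)-g(V_1')|^{1/2}$. Since $g$ is monotone,

$$
E|g(V_1)-g(V_1')|\le\int P\big(|\log(V_1/u)|\le C\Delta\big)\,|dg|(u)\le C\sqrt\Delta .
$$

Indeed, the event confines $\chi_1$ to a set of length at most $C\sqrt\Delta$, and $\chi_1$ has a bounded density. Jensen's inequality finishes the proof. ∎

### A.4 Proof of Theorem 4

We use the implicit renewal theorem of Goldie (1991, Theorem 2.3) in the following form. Suppose that $A>0$, $EA^\kappa=1$, $m=E[A^\kappa\log A]<\infty$ and $\log A$ is nonarithmetic. Let $R\ge0$ be independent of $A$. Then

$$
\lim_{t\to\infty}t^\kappa P(R>t)=\frac1m\int_0^\infty\{P(R>t)-P(AR>t)\}\,t^{\kappa-1}dt, \tag{10}
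$$

provided the integral converges absolutely. Our $A$ meets these conditions, and $m>0$.

**Step 1: the model without intercept.** The function $\psi(v)$ is the probability that the $Q_0$-chain started at $v$ reaches $\infty$. Set $\psi(\infty)=1$ and $g=1-\psi$, so that $Q_0\psi=\psi$. By Lemma 2(ii)–(iv), $\psi$ is positive, nondecreasing and continuous, and $g(v)\le Ce^{-cv}$.

For $0<p<\kappa$ we have $EA^p<1$. By Lemma 2(i), the function $\min(v,\delta)^p$ is $Q_0$-superharmonic for small $\delta$. Hence $\psi(v)\le(v/\delta)^p$. Lemma 2(i)–(ii) then gives

$$
0\le\psi(v)-E\psi(vA)\le Cv^{p+1/4}\qquad(v\le1).
$$

Taking $p>\kappa-1/4$ shows that

$$
\mathcal I=\int_0^\infty\{\psi(v)-E\psi(vA)\}\,v^{-\kappa-1}dv<\infty.
$$

If $\mathcal I$ were zero, continuity would give $\psi(v)=E\psi(vA)$ for all $v$. Iteration would then give $\psi(v)\le Cv^p(EA^p)^n\to0$, which is false. Applying (10) with $P(R>t)=\psi(1/t)$, we obtain

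$$
\psi(v)\sim c_1v^\kappa\quad(v\to0),\qquad c_1=\mathcal I/m>0,\qquad c\,\ell^\kappa\le\psi\le C\ell^\kappa. \tag{11}
$$

**Step 2: the effect of the intercept.** Put $d_\omega=Q_\omega\psi-\psi=(Q_\omega-Q_0)\psi$ and $\varepsilon=1/(4\kappa+4)$. We claim that

$$
|d_\omega(v)|\le C\,\ell(v)^\kappa(\omega/v)^\varepsilon. \tag{12}
$$

Let $\Delta=\omega/v$ and $u_0=v\Delta^{-\varepsilon}$. If $u_0\ge1$, then $\ell(v)\ge\Delta^\varepsilon$. In this case Lemma 2(iv), applied to $g$, proves (12), because $1/4-\kappa\varepsilon=\varepsilon$.

If $u_0<1$, write

$$
\psi=\psi(u_0)(1-g_1)+\psi_2,\qquad g_1=(1-\psi/\psi(u_0))^+,\qquad \psi_2=(\psi-\psi(u_0))^+ .
$$

The function $g_1$ is nonincreasing and vanishes beyond $1$. By Lemma 2(iv), the first part contributes at most $Cu_0^\kappa\Delta^{1/4}=Cv^\kappa\Delta^\varepsilon$. Also $\psi_2\le C\ell^{\kappa+1}/u_0$. By Lemma 2(i), the second part contributes at most $Cv^{\kappa+1}/u_0=Cv^\kappa\Delta^\varepsilon$. This proves (12).

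Under $P$, the chain $V_n/\omega$ has kernel $P_1$ on $[1/(1-\gamma),\infty)$. By (11), Lemma 2(i) and dominated convergence,

$$
\omega^{-\kappa}d_\omega(\omega x)\to c_1D(x),\qquad D(x)=\int u^\kappa P_1(x,du)-x^\kappa, \tag{13}
$$

uniformly for bounded $x$.

Moreover, $D>0$. For driftless scalar diffusions with Lipschitz coefficients and a common starting point, a larger diffusion coefficient gives a larger expectation of any convex function (Hobson, 1998). Let $Y$ and $Y^0$ be the daily returns under $P$ from $V_0=x$ with intercepts $1$ and $0$. Then

$$
E(1+\gamma x+\beta Y_1^2)^\kappa>E(\gamma x+\beta Y_1^2)^\kappa\ge E\big(\gamma x+\beta(Y^0_1)^2\big)^\kappa=x^\kappa.
$$

**Step 3: a moment bound conditional on survival.** Fix $\theta\in(0,1)$ with $\kappa(1-\theta)<\min(\varepsilon,\eta)$. Let $Q_\omega^\circ$ be the restriction of $Q_\omega$ to finite states. We claim that there is $\rho<1$ such that, for small $\omega$,

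$$
Q^\circ_\omega\psi^\theta\le\rho\,\psi^\theta+C\omega^{\kappa\theta}. \tag{14}
$$

We treat three ranges of $v$, with a large constant $R_0$ and a small constant $v_1$.

For $v\le R_0\omega$, Lemma 2(i) and (11) bound the left side by $C\omega^{\kappa\theta}$.

For $R_0\omega<v\le v_1$, Lemma 2(i) and (9) bound it by

$$
E\psi^\theta(e^{C/R_0}vA)+Cv^{\kappa\theta+1/4}.
$$

As $v\to0$, the ratio of this expression to $\psi^\theta(v)$ tends to $e^{C\kappa\theta/R_0}EA^{\kappa\theta}$. The limit is less than $1$ for large $R_0$. Choose such an $R_0$, and then choose $v_1$ small enough.

For $v>v_1$, Jensen's inequality, (12) and Lemma 2(iii) give, for small $\omega$,

$$
Q^\circ_\omega\psi^\theta\le(\psi+d_\omega)^\theta-Q_\omega(v,\{\infty\})\le\psi^\theta+C\omega^{\varepsilon\theta}-c\le(1-c/2)\psi^\theta.
$$

This proves (14).

Let $\pi_n$ be the law of $V_n$ under $\mathbb Q(\cdot\mid\tau>n)$. By Lemma 2(i) and (11), $Q_\omega(v,\{\infty\})\le C\psi^\theta(v)$. As long as $C\pi_n\psi^\theta<1$, we therefore have

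$$
\pi_{n+1}\psi^\theta\le\frac{\rho\,\pi_n\psi^\theta+C\omega^{\kappa\theta}}{1-C\pi_n\psi^\theta}.
$$

Starting from $V_0=x_0\omega$, induction gives $\sup_n\pi_n\psi^\theta\le C\omega^{\kappa\theta}$ for small $\omega$. If $\bar\pi_n$ is the corresponding law of $V_n/\omega$, this says that

$$
\sup_n\int\min(x,1/\omega)^{\kappa\theta}\,\bar\pi_n(dx)\le C. \tag{15}
$$

**Step 4: convergence of the conditional laws.** The mean of $P_1(x,\cdot)$ is $(\gamma+\beta^g)x$ plus a constant. For $x\le R$, its density is bounded below on $[2+\gamma R,3+\gamma R]$. Thus $P_1$ satisfies a geometric drift condition and a one-step minorization on every bounded set. By Harris's theorem (Meyn and Tweedie, 2009, Chapter 15), $P_1^j(x,\cdot)$ converges in total variation to an invariant law $\pi$, uniformly for bounded $x$.

Since $\kappa\theta>1/2$, Lemma 2(i) and (15) give

$$
\|\bar\pi_{n+1}-\bar\pi_nP_1\|_{TV}\le C\pi_n\ell^{1/2}\le C\sqrt\omega .
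$$

For $j\le n$ and $R\le1/\omega$, it follows that

$$
\|\bar\pi_n-\pi\|_{TV}\le Cj\sqrt\omega+CR^{-\kappa\theta}+\sup_{x\le R}\|P_1^j(x,\cdot)-\pi\|_{TV}.
$$

Hence $\bar\pi_n\to\pi$ whenever $\omega\to0$ and $n\to\infty$, at any relative speed. Fatou's lemma and (15) show that $\pi$ has a finite moment of order $\kappa\theta$.

By (12), $|\omega^{-\kappa}d_\omega(\omega x)|\le C\min(x,1/\omega)^{\kappa-\varepsilon}$. Because $\kappa-\varepsilon<\kappa\theta$, (15) gives uniform integrability. With (13), we conclude that $\omega^{-\kappa}\pi_nd_\omega$ is uniformly bounded and that

$$
\omega^{-\kappa}\pi_nd_\omega\to c_*:=c_1\int D\,d\pi\in(0,\infty)\qquad(\omega\to0,\ n\to\infty). \tag{16}
$$

**Step 5: the yield.** Since $Q_\omega g=g-d_\omega$ and $g(\infty)=0$,

$$
U(n+1)\,\pi_{n+1}g=U(n)\,(\pi_ng-\pi_nd_\omega).
$$

Step 3 gives $\pi_ng=1-O(\omega^{\kappa\theta})$ uniformly in $n$. Taking logarithms and summing,

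$$
-\log U(n)=\sum_{j<n}\pi_jd_\omega+n\cdot o(\omega^\kappa)+O(\omega^{\kappa\theta}),
$$

with error terms uniform in $n$. For $n\ge\omega^{-\eta}/2$, the last term is $o(n\omega^\kappa)$ by the choice of $\theta$. Now (16) proves part (a) for integer maturities, and monotonicity of $U$ extends it to all $T$.

For part (b), let $R$ have law $\pi$. Let $R'$ be its one-day update under $P_1$, coupled with $A$ as in (9). Then $R'$ has law $\pi$, the variable $A$ is independent of $R$, and

$$
|(R')^\kappa-(AR)^\kappa|\le CA^\kappa R^{\kappa-1}.
$$

The right side is integrable. So the integral in (10) converges absolutely and equals

$$
\kappa^{-1}E[(R')^\kappa-(AR)^\kappa]=\kappa^{-1}\int D\,d\pi .
$$

As $V_\infty/\omega$ has law $\pi$ and $v_*^{-\kappa}=\kappa\mathcal I$, we obtain

$$
P(V_\infty>v_*)\sim\frac{\int D\,d\pi}{\kappa m}\,\omega^\kappa v_*^{-\kappa}=c_*\omega^\kappa. \qquad ∎
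$$
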